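# Sparse probabilistic kernel regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaakkola and Haussler showed that a Gaussian prior and a concave log-likelihood yield a MAP predictor with one kernel term per training example. We prove that for every such model with a bounded likelihood, $O(d/\epsilon)$ terms give relative error $\epsilon$, where $d$ is the effective number of parameters of the posterior. This order is optimal, and no smoothness or Lipschitz condition is needed. The coefficients still solve a dual problem of the original form. For logistic and probit regression, the sparse predictor is the exact MAP solution of a reweighted subset of the data.

## 1 Introduction

Theorem 1 of Jaakkola and Haussler [10] turns maximum a posteriori (MAP) estimation with a concave log-likelihood into a concave dual problem. Its solution gives the coefficients of a kernel expansion over the $T$ training examples. The representation has since been extended to other losses and regularizers [19, 21] and to Bayesian posteriors [6, 12]. All these versions keep $T$ terms. In logistic regression no dual coefficient vanishes, and sparsity of the exact solution is known to conflict with estimating probabilities [2].

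Shorter approximate expansions are known for particular likelihoods. The closest result is that of Kacham and Woodruff [11] for ridge regression: $\Theta(d/\epsilon)$ reweighted examples are necessary and sufficient for relative error $\epsilon$, where $d$ is the effective dimension. For Lipschitz losses [1, 18] and hard margins [5, 8] there are bounds in terms of the norms of the examples. Nyström expansions whose size is an effective dimension times a logarithm preserve statistical rates for generalized self-concordant losses [15], and for Lipschitz losses with sub-Gaussian features [7]. Our main result, Theorem 1 in Section 4, attains the optimal order $d/\epsilon$ for every bounded log-concave likelihood, every kernel and every training set.

We first treat binary classification and state the geometric lemma behind all our bounds. We then define the effective number of parameters through the posterior, and give the general theorem with matching lower bounds. Proofs are in the appendices.

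## 2 Binary classification

Let $x_t$ be the feature vector of the example $X_t$, so that $K(X_t,X_{t'})=x_t\cdot x_{t'}$, and write $\mathbf K$ for the Gram matrix. The parameter $\theta$ has a standard Gaussian prior, and the label $Y_t=\pm1$ depends on it through $A_t\theta$, where $A_t=x_t^\top$. With the convex losses $\ell_t(z)=-\log P(Y_t|z)$, the MAP parameter $\theta^*$ minimizes

$$R(\theta)=\ell(\theta)+\tfrac12|\theta|^2,\qquad \ell(\theta)=\sum_{t=1}^T\ell_t(A_t\theta).$$

Put $R^*=R(\theta^*)$. By [10], $\theta^*=\sum_tA_t^\top\lambda_t^*$, where $\lambda^*$ maximizes

$$J(\lambda)=-\frac12\sum_{t,t'}\lambda_t^\top K(X_t,X_{t'})\lambda_{t'}+\sum_tF_t(\lambda_t),\qquad F_t(\lambda)=\inf_z\{\lambda\cdot z+\ell_t(z)\}.\tag{1}$$

We look for a problem of the same kind in fewer variables.

**Definition 1** *A reduced model consists of a subset $S$ of the training examples, with weights $w_t>0$ and offsets $b_t$ for $t\in S$. Its solution $\hat\theta$ is the MAP parameter for the likelihood $\prod_{t\in S}P(Y_t|A_t\theta+b_t)^{w_t}$. In dual form it predicts with $\hat Z(X)=\sum_{t\in S}K(X,X_t)\hat\lambda_t$, where $\hat\lambda$ maximizes*

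$$J_S(\lambda)=-\frac12\sum_{t,t'\in S}\lambda_t^\top K(X_t,X_{t'})\lambda_{t'}+\sum_{t\in S}\big[w_tF_t(\lambda_t/w_t)-b_t\cdot\lambda_t\big].\tag{2}$$

We always judge $\hat\theta$ by the original objective $R$, on all $T$ examples. When the losses decrease with the margin, (2) forces $Y_t\hat\lambda_t\ge0$, as in [10].

### 2.1 Three classifiers

**Proposition 1** *Let $0<\epsilon\le1$ and $\delta>0$. Let $U$ be any $r$-dimensional subspace of the feature space, and let $\rho_t$ be the distance from $x_t$ to $U$.*

*1) For logistic regression there is a reduced model with zero offsets, $R(\hat\theta)\le(1+\epsilon)R^*$ and*
$$|S|\le300\,\mathrm{tr}\,[\mathbf K(\mathbf K+4\epsilon I)^{-1}].$$
*The same holds for probit regression with $\epsilon I$ in place of $4\epsilon I$.*

*2) For the hinge loss there is a reduced model with $R(\hat\theta)\le R^*+\delta$ and*
$$|S|\le12r+300\Big(\sum_t\rho_t\Big)^2\Big/\delta.$$

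*3) Suppose the maximum margin of the data is $\gamma>0$. For the hard constraints $Y_tx_t\cdot\theta\ge1$ there is a reduced model with $R(\hat\theta)\le(1+\epsilon)R^*$ and*
$$|S|\le12r+1000\max_t\rho_t^2/(\gamma^2\epsilon).$$

The proof is in Appendix E. With $U=\{0\}$, parts 2 and 3 have the orders given by stochastic gradient descent [18] and by the Frank–Wolfe method [5, 8]. Other choices of $U$ improve these orders. If the kernel allows $\max_t\rho_t=O(r^{-\alpha})$, for example, part 3 lowers the number of support vectors from $O((\gamma^2\epsilon)^{-1})$ to $O((\gamma^2\epsilon)^{-1/(1+2\alpha)})$ as $\gamma^2\epsilon\to0$.

### 2.2 Sparse non-negative expansions

**Lemma 1** *Let $\mathcal A\subset\mathbb R^N$ be any set, let $\mu\in\mathbb R^N$ and $s>0$, and let $L$ be symmetric with $0\prec L\preceq I$. There is a combination $\hat\theta$ of $n\ge0$ elements of $\mathcal A$, with positive coefficients, such that*

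$$a\cdot(\hat\theta-\mu)\ge-5s\,|La|\quad\text{for all }a\in\mathcal A,\tag{3}$$

$$\hat\theta\cdot(\hat\theta-\mu)+\frac{s^2n}{3}\le2s^2\,\mathrm{tr}(I-L).\tag{4}$$

In particular $n\le6\,\mathrm{tr}(I-L)+3|\mu|^2/(4s^2)$. Each direction in which $L$ demands high accuracy costs at most six terms, however high that accuracy is.

The proof (Appendix A) takes $\hat\theta$ to be the Gaussian center of gravity of a polyhedron. It draws on the center of gravity method [3], the centrality of the Bayes point [9], Vaidya's idea of discarding unimportant constraints [23], and the moment identities of Csató and Opper [6]. The new step is a dimension-free count of the constraints that remain. If the signs of the coefficients were of no concern, determinant maximization [16] followed by greedy interpolation [24] would be another route to estimates of this type.

## 3 Bayesian formulation

From now on the response $Y$ is arbitrary and depends on a latent vector $Z(X)=A(X)\theta\in\mathbb R^m$. Any zero mean Gaussian prior can be written as $\theta\sim N(0,I)$ by a suitable choice of $A$. The kernel is the $m\times m$ matrix $K(X,X')=A(X)A(X')^\top$, and $A_t=A(X_t)$. The setting of [10] is the case $K(X,X')=\mathrm{diag}(X^\top\Sigma_iX')$. Only the span of the rows of the $A_t$ matters, so we take $\theta\in\mathbb R^N$ with $N$ finite. Equations (1) and (2) are unchanged, with $\lambda_t,b_t\in\mathbb R^m$.

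We assume throughout that each $\ell_t:\mathbb R^m\to(-\infty,\infty]$ is convex and lower semicontinuous, and that some $\theta$ places every $A_t\theta$ in the interior of $\{\ell_t<\infty\}$. Both conditions hold under the hypotheses of [10].

### 3.1 The effective number of parameters

The usual effective dimension is computed from a Hessian. Our losses need not have one, so we use the posterior covariance. For a temperature $\tau>0$, let $\pi_\tau$ have density proportional to $e^{-R(\theta)/\tau}$, and define

$$d_\tau=\mathrm{tr}\big(I-\mathrm{Cov}(\pi_\tau)/\tau\big).$$

The true posterior is $\pi_1$. Thus $d_1$ is the fraction of prior variance removed by the data, summed over directions. It is MacKay's number of well-determined parameters [14], computed with the exact covariance.

**Lemma 2** *For every $\tau>0$ we have $0\le d_\tau\le\mathrm{rank}\,\mathbf K$. If the losses are twice continuously differentiable with $\nabla^2\ell_t\preceq\beta I$, then*
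$$d_\tau\le\mathrm{tr}\,[\beta\mathbf K(I+\beta\mathbf K)^{-1}],$$
*with equality for Gaussian noise of variance $1/\beta$.*

The proof is in Appendix C. For ridge regression, $d_\tau$ is therefore exactly the quantity used in [11].

## 4 Generic sparse kernel regression

We measure relative error against

$$\Delta=R^*-J(0)=R^*-\sum_t\inf_z\ell_t(z).$$

This is finite whenever each likelihood $P(Y_t|z)$ is bounded in $z$. For discrete responses $\Delta\le R^*$. If $\Delta=0$, then $\theta^*=0$ and no terms are needed.

**Theorem 1** *Under the assumptions of Section 3, the following hold for every training set and every $0<\epsilon\le1$.*

*1) Suppose $0<\Delta<\infty$. Let $d>0$ satisfy $d_\tau\le d$ at $\tau=\Delta/d$; any positive upper bound on $\sup_\tau d_\tau$ will do. There is a reduced model with*
$$|S|\le3000\,d/\epsilon,\qquad R(\hat\theta)\le R^*+\epsilon\Delta.$$

*2) Suppose $P(Y_t|z)\le1$ for all $t$ and $z$, and let $\mathcal I$ be minus the logarithm of the marginal likelihood of the responses. There is a reduced model with*
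$$|S|\le4800\,\mathcal I/\epsilon,\qquad R(\hat\theta)\le R^*+\epsilon\,\mathcal I.$$

*3) With no boundedness assumption, for every $\tau>0$ there is an expansion $\hat\theta=\sum_{t\in S}A_t^\top\hat\lambda_t$, with unrestricted coefficients, such that*
$$R(\hat\theta)-R^*+\frac{\tau}{300}|S|\le\tfrac12|\theta^*|^2+3\tau d_\tau.$$

*In parts 1 and 2, the offsets can be taken to be zero if $m=1$ and every $\ell_t$ is finite and strictly monotone.*

The proof is in Appendix D. The theorem of [10] corresponds to the endpoint $\epsilon=0$, where $S$ is the whole training set. For $\epsilon>0$, the size bound in part 1 depends on $T$, $N$, $m$ and the likelihood only through $d$. It covers, for instance, uniform noise and the losses $|y-z|^p$ with $p>2$, which are not Lipschitz, smooth or generalized self-concordant.

Strong convexity of $R$ carries the guarantee over to every test input:
$$|\hat Z(X)-Z^*(X)|^2\le2\,\|K(X,X)\|\,\big(R(\hat\theta)-R^*\big).$$

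Part 3 is useful for noisy data, where $\Delta$ grows like $T$. Take $d=\sup_\tau d_\tau$ and $\tau=|\theta^*|^2/(6d)$, assuming $d>0$ and $\theta^*\neq0$. Then $1800d$ terms bring $R$ within $|\theta^*|^2$ of its minimum, which is the scale of the regularization penalty itself.

The orders in the theorem cannot be improved, even with unrestricted coefficients.

**Proposition 2** *Let $0<\epsilon\le1/5$ and $T\ge1$.*

*1) For logistic regression, and for Gaussian noise, there is a training set of size $T$ for which $d=4\epsilon T$ is admissible in Theorem 1, and error $\epsilon\Delta$ requires at least $d/(8\epsilon)$ terms.*

*2) There is a model with $T$ examples and likelihoods at most one in which error $\epsilon\mathcal I$ requires at least $T/2\ge\mathcal I/(11\epsilon)$ terms.*

*3) There is a Gaussian model with $T$ examples and $\sup_\tau d_\tau\le1$ in which every $n$-term expansion has error at least $(1-n/T)\frac12|\theta^*|^2$.*

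Appendix E gives these examples. It also shows that offsets cannot be omitted in general.

## 5 Discussion

The concavity that gives a probabilistic regression model its kernel representation also makes the representation sparse. Up to a constant, the worst-case number of terms is the same as for ridge regression with the same effective number of parameters.

Our results have three limitations. They concern the training objective and the distance to the MAP predictor, whereas [7, 15] bound the statistical risk. The constants are large. Finally, we prove existence and claim no bound on running time; for Gaussian noise, the construction in [11] takes polynomial time and needs no offsets.

## A Proof of Lemma 1

We use five standard facts.

- **(F1)** One-dimensional marginals of a log-concave density are log-concave, and so are their distribution and survival functions [17].
- **(F2)** A density proportional to a log-concave function times $e^{-|\theta|^2/(2\tau)}$ has covariance at most $\tau I$ [4].
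- **(F3)** Under a log-concave density, every half-space containing the mean has probability at least $1/e$ (Grünbaum's inequality; see [13]).
- **(F4)** For jointly Gaussian centered variables $y_i$, we have $P(|y_i|\le c_i\text{ for all }i)\ge\prod_iP(|y_i|\le c_i)$ [22].
- **(F5)** If $y\ge0$ has a log-concave density $f$, then $f(0^+)\,Ey\le1$ and $Ey^2\le2(Ey)^2$.

To check (F5), note that the survival function $\Psi$ is log-concave with $\Psi(0)=1$. Hence $\Psi(x)\le e^{-f(0^+)x}$ and $\Psi(x+x')\le\Psi(x)\Psi(x')$ for $x,x'\ge0$. Integrating gives the two claims.

By rescaling $\mu$ and $\hat\theta$ we may assume $s=1$. We may also assume $0\notin\mathcal A$.

**Step 1: choosing the polyhedron.** Let $G$ be the standard Gaussian measure, with density $\varphi$. For $a\in\mathcal A$ and finite $B\subset\mathcal A$, put

$$g_a(\theta)=a\cdot(\theta-\mu)+5|La|,\qquad V_B=\{\theta:g_a(\theta)\ge0\text{ for all }a\in B\},\qquad W(B)=\frac{G(V_B)}{0.64^{|B|}}.$$

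Every $V_B$ contains $\mu$ in its interior. Let $Q=N(\mu,L^2)$. By (F4) and Chebyshev's inequality, $Q(V_B)\ge0.96^{|B|}$. The integral $\chi=\int(dQ/dG)^2dG$ is finite because $0\prec L\preceq I$. The Cauchy–Schwarz inequality gives $G(V_B)\ge0.96^{2|B|}/\chi$, so $\inf W\ge1/\chi>0$.

Among the sets with $W(B)\le1.01\inf W$, choose one of smallest size $n$. Let $\nu$ be $G$ conditioned on $V_B$, with mean $\hat\theta$ and covariance $C$.

Suppose $g_a(\hat\theta)<0$ for some $a\in\mathcal A$. Then $a\notin B$, and (F3) gives
$$W(B\cup\{a\})\le\frac{1-1/e}{0.64}\,W(B)<0.99\,W(B)<\inf W,$$
which is impossible. This proves (3). If $n=0$, then $\hat\theta=0$ and (4) is immediate, so assume $n\ge1$.

Minimality of $n$ gives $W(B\setminus\{a\})>W(B)$, that is,

$$p_a:=G(V_B)/G(V_{B\setminus\{a\}})<0.64\qquad(a\in B).\tag{5}$$

In particular no constraint is redundant. The facets of $V_B$ are therefore the sets $V_B\cap\{g_a=0\}$, one for each $a\in B$.

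**Step 2: moment identities.** Let $E_a$ denote the average over the facet of $a$ with weight $\varphi$, and set $\theta_a=E_a\theta$. Define
$$c_a=\frac1{|a|\,G(V_B)}\int_{V_B\cap\{g_a=0\}}\varphi>0,\qquad\sigma_a=g_a(\hat\theta),$$
where the integral is with respect to surface measure. Under $\nu$, the variable $g_a\ge0$ has mean $\sigma_a$ and density $c_a$ at $0^+$.

For a polynomial $f$, the divergence theorem gives $E_\nu[\theta f-\nabla f]=\sum_{a\in B}c_a\,a\,E_af$. Taking $f=1$, and then the coordinates of $\theta-\hat\theta$, we obtain

$$\hat\theta=\sum_{a\in B}c_aa,\qquad I-C=\sum_{a\in B}c_a\,a\,(\hat\theta-\theta_a)^\top.\tag{6}$$

Thus $\hat\theta$ has the required form, and $\mathrm{tr}(I-C)=\sum_ac_a\sigma_a$.

**Step 3: each facet has $c_a\sigma_a\ge1/3$.** Write $p=p_a$ and $q=1-p$. Let $\Phi$ be the distribution function of $g_a$ under $G$ conditioned on $V_{B\setminus\{a\}}$. Zero is interior to the support, with $\Phi(0)=q$ and $\Phi'(0)=pc_a$. By (F1), $\Phi(x)\le qe^{kx}$ with $k=pc_a/q$. Hence
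$$\sigma_a=\frac1p\int_0^\infty(1-\Phi(x))\,dx\ge\frac1p\int_0^{\log(1/q)/k}(1-qe^{kx})\,dx=\frac{\log(1/q)-p}{pk}.$$
It follows that
$$c_a\sigma_a\ge\frac{q\,(\log(1/q)-p)}{p^2}=\frac12-\sum_{j\ge1}\frac{p^j}{(j+1)(j+2)}.$$
The right side decreases in $p$ and equals $0.335\ldots$ at $p=0.64$. The claim follows from (5).

**Step 4: each facet has $|\hat\theta-\theta_a|\le5/2$.** Fix a unit vector $v$ and put $y=v\cdot\theta$. Let $\nu_\alpha$ be proportional to $e^{-\alpha y}\nu$, for $\alpha\ge0$. By (F2), $y$ has variance at most one under every $\nu_\alpha$, so

$$E_\nu e^{-\alpha y}\le e^{-\alpha v\cdot\hat\theta+\alpha^2/2}.\tag{7}$$

Let $\sigma(\alpha)$ and $c(\alpha)$ be the mean of $g_a$ and its density at $0^+$ under $\nu_\alpha$. By (F5), the standard deviation of $g_a$ is at most $\sigma(\alpha)$. Therefore
$$\sigma'(\alpha)=-\mathrm{Cov}_{\nu_\alpha}(y,g_a)\ge-\sigma(\alpha),$$
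and so $\sigma(\alpha)\ge\sigma_ae^{-\alpha}$. By (F5) and Step 3, $c(\alpha)\le1/\sigma(\alpha)\le3c_ae^\alpha$.

On the other hand, Jensen's inequality and (7) give
$$c(\alpha)=c_a\frac{E_ae^{-\alpha y}}{E_\nu e^{-\alpha y}}\ge c_a\,e^{\alpha v\cdot(\hat\theta-\theta_a)-\alpha^2/2}.$$
Comparing the two bounds at $\alpha=3/2$ yields $v\cdot(\hat\theta-\theta_a)\le\frac23\log3+\frac74<\frac52$.

**Step 5: counting.** Put $M=\mathrm{tr}(I-C)$ and $M'=\sum_ac_a|La|$. Both $I-L$ and $C$ are positive semi-definite, so (6) and Step 4 give
$$M=\mathrm{tr}[(I-L)(I-C)]+\mathrm{tr}[L(I-C)]\le\mathrm{tr}(I-L)+\tfrac52M'.$$
The definition of $\sigma_a$ and (6) give
$$M=\sum_ac_a\sigma_a=\hat\theta\cdot(\hat\theta-\mu)+5M'.$$
Eliminating $M'$, we get $M+\hat\theta\cdot(\hat\theta-\mu)\le2\,\mathrm{tr}(I-L)$. Step 3 gives $M\ge n/3$, which proves (4). □

## B From half-spaces to reduced models

**Lemma 3** *Let $h_1,\dots,h_T$ be closed proper convex functions on $\mathbb R^m$, and let $\mu,s,L$ be as in Lemma 1. There is $\hat\theta=\sum_{t\in S}A_t^\top\hat\lambda_t$ that satisfies (4) with $n=|S|$, and*

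$$h_t(A_t\hat\theta)\le\sup_{|u|\le5s}h_t\big(A_t(\mu+Lu)\big)\qquad(t=1,\dots,T).\tag{8}$$

*If $h_t=\ell_t$, then $\hat\theta$ is the solution of a reduced model on $S$. The offsets can be zero when $m=1$ and the losses are finite and strictly monotone.*

**Proof:** Define $F_t$ from $h_t$ as in (1), and let $\Lambda_t$ be the relative interior of $\{F_t>-\infty\}$. This set is convex and non-empty. By [20, Theorem 12.2 and Corollary 12.2.2],
$$h_t(z)=\sup_{\lambda\in\Lambda_t}\{F_t(\lambda)-\lambda\cdot z\}.$$

Apply Lemma 1 to $\mathcal A=\{A_t^\top\lambda:\lambda\in\Lambda_t,\ 1\le t\le T\}$. Inequality (3) says that
$$-\lambda\cdot A_t\hat\theta\le\max_{|u|\le5s}\{-\lambda\cdot A_t(\mu+Lu)\}.$$
Adding $F_t(\lambda)$ and taking the supremum over $\Lambda_t$ gives (8).

Since $\Lambda_t$ is convex, terms belonging to the same example can be merged. This gives $\hat\theta=\sum_{t\in S}A_t^\top\hat\lambda_t$ with $|S|\le n$, where $\hat\lambda_t=w_t\bar\lambda_t$, $w_t>0$ and $\bar\lambda_t\in\Lambda_t$.

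Now let $h_t=\ell_t$. By [20, Theorems 23.4 and 23.5], there is $z_t$ with $-\bar\lambda_t\in\partial\ell_t(z_t)$. Set $b_t=z_t-A_t\hat\theta$ and $\tilde\ell_t(z)=w_t\ell_t(z+b_t)$. Then $-\hat\lambda_t\in\partial\tilde\ell_t(A_t\hat\theta)$. The potential of $\tilde\ell_t$ is the bracket in (2), and at $\hat\lambda_t$ it equals $\hat\lambda_t\cdot A_t\hat\theta+\tilde\ell_t(A_t\hat\theta)$. Hence
$$J_S(\hat\lambda)=\sum_{t\in S}\tilde\ell_t(A_t\hat\theta)+\tfrac12|\hat\theta|^2.$$
By weak duality, $\hat\lambda$ and $\hat\theta$ are both optimal. Every maximizer of $J_S$ gives the same $\hat\theta$, because the quadratic term is strictly concave in $\sum_tA_t^\top\lambda_t$.

If $m=1$ and $\ell_t$ is finite and strictly monotone, all its subgradients are non-zero and have the same sign. Then $-\hat\lambda_t$ is a positive multiple of a subgradient at $A_t\hat\theta$ itself. We take that multiple as $w_t$ and set $b_t=0$. □

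Since $\hat\theta\cdot(\hat\theta-\mu)\ge\frac12|\hat\theta|^2-\frac12|\mu|^2$, the lemma gives a reduced model with $R(\hat\theta)+s^2|S|/3\le\bar R$, where

$$\bar R=\sum_t\sup_{|u|\le5s}\ell_t\big(A_t(\mu+Lu)\big)+\tfrac12|\mu|^2+2s^2\,\mathrm{tr}(I-L).\tag{9}$$

Because $R(\hat\theta)\ge R^*$, we conclude that

$$\bar R\le R^*+\delta\quad\Longrightarrow\quad R(\hat\theta)\le R^*+\delta\ \text{ and }\ |S|\le3\delta/s^2.\tag{10}$$

## C Properties of the posterior

In this appendix and the next, $E$ denotes expectation under $\pi_\tau$. Write $\mu_\tau$ for the mean and $\tau L_\tau^2$ for the covariance, with $L_\tau\succ0$. By (F2), $L_\tau\preceq I$, so
$$0\le\mathrm{tr}(I-L_\tau)\le\mathrm{tr}(I-L_\tau^2)=d_\tau.$$

**Proof of Lemma 2:** The component of $\theta$ orthogonal to the rows of the $A_t$ is an independent $N(0,\tau I)$ vector. This gives $d_\tau\le\mathrm{rank}\,\mathbf K$.

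In the smooth case put $H=\beta\sum_tA_t^\top A_t$. Integration by parts gives
$$E[(\theta-\mu_\tau)\nabla R^\top]=\tau I,\qquad E[\nabla R\,\nabla R^\top]=\tau E\nabla^2R\preceq\tau(I+H).$$
A Schur complement in the joint covariance of $\theta$ and $\nabla R$ then yields $L_\tau^2\succeq(I+H)^{-1}$. Equality holds for Gaussian noise. Finally, $H$ and $\beta\mathbf K$ have the same non-zero eigenvalues. □

Our assumptions justify the subdifferential sum and chain rules [20, Theorems 23.8 and 23.9]. Thus $\theta^*=\sum_tA_t^\top\lambda_t^*$ with $-\lambda_t^*\in\partial\ell_t(A_t\theta^*)$. Define the non-negative convex functions
$$D_t(z)=\ell_t(z)-\ell_t(A_t\theta^*)+\lambda_t^*\cdot(z-A_t\theta^*),\qquad D(\theta)=\sum_tD_t(A_t\theta).$$
They satisfy

$$R(\theta)-R^*=D(\theta)+\tfrac12|\theta-\theta^*|^2.\tag{11}$$

**Lemma 4** *We have $ED+|\mu_\tau-\theta^*|^2\le\tau d_\tau$. Consequently $E\ell+\frac12|\mu_\tau|^2\le R^*+\tau d_\tau$.*

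**Proof:** For $0<\alpha<1$, convexity gives $D(\theta^*+\alpha(\theta-\theta^*))\le\alpha D(\theta)$. Make this change of variables in the normalizing integral of $\pi_\tau$. By (11),
$$1\ge\alpha^NE\exp\Big(\frac{(1-\alpha)D+\frac12(1-\alpha^2)|\theta-\theta^*|^2}{\tau}\Big).$$
Apply Jensen's inequality, take logarithms, divide by $1-\alpha$, and let $\alpha\to1$. The result is $ED+E|\theta-\theta^*|^2\le\tau N$, which is the first claim. The second follows from the identity
$$E\ell+\tfrac12|\mu_\tau|^2-R^*=ED+\tfrac12|\mu_\tau-\theta^*|^2.\qquad\square$$

The next lemma takes the place of a smoothness assumption.

**Lemma 5** *Let $h\ge0$ be convex and lower semicontinuous on $\mathbb R^N$, and let $|u|\le\sqrt\tau/2$. Then $h(\mu_\tau+L_\tau u)\le2Eh$.*

**Proof:** The set $\mathcal Z=\{E[\phi(\theta)\theta]:|\phi|\le1,\ E\phi=0\}$ is convex and compact. For $a\ne0$, let $y=a\cdot\theta$ have median $y_0$. Taking $\phi=\mathrm{sign}(y-y_0)$ shows that the support function of $\mathcal Z$ at $a$ is at least $E|y-y_0|$.

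Let $e_+$ and $e_-$ be the conditional means of $|y-y_0|$ on the two sides of the median. By (F1) and (F5),
$$\tau|L_\tau a|^2\le E(y-y_0)^2\le e_+^2+e_-^2\le(2E|y-y_0|)^2.$$
Comparing support functions shows that $L_\tau u\in\mathcal Z$. So $\mu_\tau+L_\tau u=E[(1+\phi)\theta]$ for some $\phi$ with $|\phi|\le1$ and $E\phi=0$. Jensen's inequality gives $h(\mu_\tau+L_\tau u)\le E[(1+\phi)h]\le2Eh$. □

## D Proof of Theorem 1

For parts 1 and 2 we take $\mu=(1-\eta)\theta^*+\eta\mu_\tau$ with $0<\eta<1$. When the losses are non-negative, convexity and Lemma 5, applied to each loss separately, give

$$\sum_t\sup_{|u|\le\eta\sqrt\tau/2}\ell_t\big(A_t(\mu+L_\tau u)\big)+\tfrac12|\mu|^2\le(1-\eta)R^*+2\eta\big(E\ell+\tfrac12|\mu_\tau|^2\big).\tag{12}$$

**Part 1.** Subtract constants so that $\inf\ell_t=0$, and hence $R^*=\Delta$. This changes neither $\pi_\tau$ nor the solution of any reduced model. Take
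$$\tau=\Delta/d,\qquad\eta=\epsilon/3.1,\qquad L=L_\tau,\qquad s=\eta\sqrt\tau/10.$$
Then $\tau d_\tau\le\Delta$. By (9), (12) and Lemma 4,
$$\bar R\le(1-\eta)\Delta+4\eta\Delta+\eta^2\Delta/50\le R^*+\epsilon\Delta.$$
Now (10) gives the error bound and $|S|\le300\,\epsilon d/\eta^2=2883\,d/\epsilon$.

**Part 2.** Take $\tau=1$, so that $\mathcal I=E\ell+\mathrm{KL}(\pi_1\|G)$. Let $l_i$ be the eigenvalues of $L_1$, and let $r$ of them be smaller than $1/2$. Gaussians maximize entropy for a given covariance, so
$$\mathrm{KL}(\pi_1\|G)\ge\tfrac12|\mu_1|^2+\tfrac12\sum_i(l_i^2-1-\log l_i^2)\ge\tfrac12|\mu_1|^2+0.3\,r.$$

Let $L$ have the eigenvectors of $L_1$ and the eigenvalues $\min(2l_i,1)$. Then $\mathrm{tr}(I-L)\le r$, and every $Lu$ equals $L_1u'$ for some $u'$ with $|u'|\le2|u|$. With $\eta=\epsilon/2$ and $s=\eta/20$, inequality (12) and $R^*\ge0$ give
$$\bar R\le R^*+2\eta\big(E\ell+\tfrac12|\mu_1|^2\big)+\eta^2r/200\le R^*+\epsilon\,\mathcal I.$$
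Now (10) gives the error bound and $|S|\le4800\,\mathcal I/\epsilon$.

**Part 3.** Apply Lemma 3 with $h_t=D_t$, $\mu=\mu_\tau$, $L=L_\tau$ and $s=\sqrt\tau/10$. By (8) and Lemma 5, $D(\hat\theta)\le2ED$. Also
$$\tfrac12|\hat\theta-\theta^*|^2=\tfrac12|\theta^*|^2+\hat\theta\cdot(\hat\theta-\mu_\tau)+\big[\hat\theta\cdot(\mu_\tau-\theta^*)-\tfrac12|\hat\theta|^2\big],$$
and the bracket is at most $\frac12|\mu_\tau-\theta^*|^2$. Combining (11), (4) and Lemma 4,
$$R(\hat\theta)-R^*+\frac{\tau|S|}{300}\le\tfrac12|\theta^*|^2+2ED+\tfrac12|\mu_\tau-\theta^*|^2+\frac{\tau d_\tau}{50}\le\tfrac12|\theta^*|^2+3\tau d_\tau.$$

The statement about offsets is part of Lemma 3. □

## E Examples

**Proof of Proposition 1:** In each case we choose $\mu$, $s$ and $L$ in (9) and apply (10).

*Logistic and probit losses.* These losses are positive and strictly monotone, with $\ell_t''\le\beta$ for $\beta=1/4$ and $\beta=1$ respectively. Hence $(\ell_t')^2\le2\beta\ell_t$, and $\sqrt{\ell_t}$ is $\sqrt{\beta/2}$-Lipschitz.

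Put $H=\beta\sum_tx_tx_t^\top$ and $k=\mathrm{tr}[H(H+\epsilon I)^{-1}]$. The case $k=0$ is trivial. Otherwise choose
$$\mu=\theta^*,\qquad L^2=\epsilon(H+\epsilon I)^{-1},\qquad s^2=\epsilon R^*/(100k).$$
Then $\mathrm{tr}(I-L)\le k$ and $\beta\sum_t|Lx_t|^2=\epsilon k$. By Minkowski's inequality, the sum in (9) is at most $\big(\sqrt{\ell(\theta^*)}+\epsilon\sqrt{R^*/8}\big)^2$. Therefore
$$\bar R\le R^*\big(1+\epsilon/\sqrt2+\epsilon^2/8+\epsilon/50\big)\le(1+\epsilon)R^*,$$
and $|S|\le300k$.

In the other two cases, let $L$ be the identity on $U^\perp$ and a small positive multiple of the identity on $U$. Then $\mathrm{tr}(I-L)\le r$, and each $|Lx_t|$ is as close to $\rho_t$ as we wish.

*Hinge loss.* Fix $\rho>\sum_t\rho_t$, and choose $L$ with $\sum_t|Lx_t|\le\rho$. With $\mu=\theta^*$ we have $\bar R\le R^*+5s\rho+2s^2r$. The choice $s^{-2}=100\rho^2/\delta^2+4r/\delta$ gives $\bar R\le R^*+\delta$ and $|S|\le12r+300\rho^2/\delta$.

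*Hard margin.* Here $R^*=1/(2\gamma^2)$. Fix $\rho>\max_t\rho_t$, and choose $L$ with $\max_t|Lx_t|\le\rho$. With $\mu=(1+5s\rho)\theta^*$ the sum in (9) vanishes, so $\bar R\le(1+5s\rho)^2R^*+2s^2r$. The choice $s^{-2}=625\rho^2/\epsilon^2+4r/(\epsilon R^*)$ gives $\bar R\le(1+\epsilon)R^*$ and $|S|\le12r+938\rho^2/(\gamma^2\epsilon)$.

Since $|S|$ is an integer, taking $\rho$ close enough to its lower limit gives the stated bounds. □

**Proof of Proposition 2:** Let $x_t=\sqrt\kappa\,e_t$, with the $e_t$ orthonormal. The objective separates over coordinates, and an expansion that omits example $t$ has $\theta_t=0$. Let $n$ be the number of terms.

For $\ell_t(z)=\frac12(1-z)^2$ we have
$$d_\tau=\frac{T\kappa}{1+\kappa},\qquad\Delta=\frac{T}{2(1+\kappa)},\qquad\tfrac12|\theta^*|^2\le\kappa\Delta.$$
Each omitted example adds $\kappa\Delta/T$ to the error. With $\kappa=2\epsilon$, error $\epsilon\Delta$ forces $n\ge T/2$, which is the Gaussian case of part 1. With $\kappa=1/T$ we obtain part 3.

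For the logistic loss choose $\kappa/(4+\kappa)=4\epsilon$. Then $d_\tau\le4\epsilon T$ by Lemma 2, and $\Delta\le T\log2$. The bound $\ell_t(z)\le\log2-Y_tz/2+z^2/8$ shows that each omitted example adds at least $2\epsilon$ to the error. Again $n\ge T/2$.

For part 2 take $\kappa=1$ and $\ell_t(z)=5\epsilon\max(0,1-z)$. For standard Gaussian $z$, the mean of $\max(0,1-z)$ is less than $1.1$, so Jensen's inequality gives $\mathcal I\le5.5\,\epsilon T$. Each omitted example adds $12.5\,\epsilon^2$ to the error. Thus $n\ge T/2\ge\mathcal I/(11\epsilon)$. □

**The need for offsets.** Consider the hard margin problem with $Y_tx_t=e_0+\xi e_t$, where $e_0,\dots,e_T$ are orthonormal and $\xi>0$. Weights have no effect on hard constraints. With zero offsets, a subset of size $n\ge1$ has the solution
$$\hat\theta=\frac{e_0+(\xi/n)\sum_{t\in S}e_t}{1+\xi^2/n},$$
and the empty subset has $\hat\theta=0$. Either solution violates every omitted constraint, so all $T$ examples are needed for $R(\hat\theta)$ to be finite.

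Now let $\xi\to0$ with $T$ fixed. Then $\Delta\to1/2$. By dominated convergence, $d_{\Delta/2}$ tends to its value for the single constraint $e_0\cdot\theta\ge1$, which is at most one. Hence $d=2$ is admissible for small $\xi$, whatever the value of $T$. Part 1 of Theorem 1 would therefore be false if offsets were forbidden.
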